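\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\ol}{\overline}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Short Proof of a Corrected Concentration Theorem for the
Stationary Distribution on Random Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a random directed graph with independent arcs, Kenter stated a bound on the
chi-squared distance between the stationary distribution and that of the
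``expected'' walk, in terms of the second smallest singular value $\sigma_2$ of
$\bI-\bP$. We prove his inequality, with his constants and probability, whenever
either of its sides is at most $d^{1/6}/5$, where $d$ is the minimum expected
out-degree. This covers every case in which his bound is at most $1$. We also
prove it with no such restriction when $\sigma_2$ is replaced by the least
singular value of $\bI-\bP$ on row vectors of sum zero. Both results come from a
sharper estimate whose proof uses only an orthogonal projection, the scalar
Chernoff bound and the Cauchy--Schwarz inequality. Some correction is
unavoidable: we show by example that the theorem as printed is false.
\end{abstract}

\section{Introduction}

The stationary distribution of the random walk on an undirected graph is
proportional to the degrees. A directed graph has no such local formula, and a
few arcs can change the distribution drastically. Since ranking algorithms
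compute stationary distributions from noisy data, one would like to know when
the noise is harmless.

For homogeneous models much is known. Cooper and Frieze \cite{CF} determined the
stationary distribution of the directed Erd\H{o}s--R\'enyi graph asymptotically,
and van Belle and Klimovsky \cite[Lemma 4.6]{BK} derive an $\ell^2$ estimate for
that graph using the matrix Bernstein inequality. Independent, identically
distributed weights were treated by Bordenave, Caputo and Chafa\"{\i} \cite{BCC}
and by Calvert, den Hollander and Randall \cite{CHR}. Kenter
\cite[Theorem 1]{K} stated a bound for arbitrary arc probabilities, and we know
of no argument for it other than his. That argument has ten lemmas, and passes
through generalized eigenvectors, the Jordan form, a generalized inverse and
three operator norm estimates for random matrices.

The aim of this paper is a simpler proof. The statement cannot be proved exactly
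as printed, because it is false (Theorem \ref{false}). However, it can fail only
where both of its sides are large, and it becomes true throughout once one
singular value is replaced by the quantity that Kenter's argument really
involves. We prove both of these facts (Corollary \ref{kenter}) from an estimate
that also improves the rate and the failure probability, and removes the
in-degrees and maximum degrees (Theorem \ref{mainresult}). The proof needs no
spectral theory of nonnormal matrices and no bound on the norm of a random
matrix.

From \cite{K} we keep the overall plan, which is to measure how far one step of
the random walk moves the expected stationary distribution, and the intermediate
vector $\by$ of Section \ref{mainproof}. Estimating such a one-step error by
scalar concentration is familiar from spectral ranking; see Negahban, Oh and
Shah \cite{NOS} and Chen, Fan, Ma and Wang \cite{CFMW}. Our projection step is
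the one-vector case of the $\sin\theta$ argument of Davis and Kahan \cite{DK}
and Wedin \cite{W}.

Section \ref{pre} fixes notation and Section \ref{main} states the results. The
two tools are in Sections \ref{perturb} and \ref{concen}, and Section
\ref{mainproof} completes the proof. Section \ref{funnel} contains the
counterexample, on which the proof does not depend.

\section{Preliminaries}\label{pre}

Vectors are real columns, $^*$ is the transpose, $\bone$ is the all-ones vector,
and $\|\cdot\|$ is the Euclidean norm or its operator norm. For a probability
vector $\bv$ with positive entries, the \emph{chi-squared norm} is given by
$\|\bx\|_{2,\bv}^2=\sum_i x_i^2/v_i$. Clearly
\begin{equation}\label{norms}
\sqrt{v_{min}}\;\|\bx\|_{2,\bv}\le\|\bx\|.
\end{equation}

Fix $\ol\bA\in[0,1]^{n\times n}$ with no zero row. The random adjacency matrix
$\bA$ has independent Bernoulli entries with $\E\bA=\ol\bA$; loops are allowed.
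The out-degrees $d_i^{out}$ are the row sums of $\bA$. The row and column sums
of $\ol\bA$ are $\ol d_i^{out}$ and $\ol d_i^{in}$. Subscripts $min$ and $max$
denote extremes over the vertices, and
\[
d:=\ol d^{out}_{min},\qquad
\ol d_{min}:=\min\{\ol d^{in}_{min},\ol d^{out}_{min}\}.
\]
Let $\bD$ and $\ol\bD$ be the diagonal matrices of out-degrees and expected
out-degrees. The transition matrices are $\bP=\bD^{-1}\bA$, defined when all
out-degrees are positive, and $\ol\bP=\ol\bD^{-1}\ol\bA$.

A \emph{stationary distribution} of $\bP$ is a probability vector $\phi$ with
$\phi^*\bP=\phi^*$. Throughout, $\ol\phi$ is a stationary distribution of
$\ol\bP$ \emph{with positive entries}. Positivity is automatic if $\ol\bP$ is
irreducible, as is assumed in \cite{K}. We abbreviate
\[
\chi:=\|\phi-\ol\phi\|_{2,\ol\phi},\qquad
\kappa:=\bigl(\ol\phi_{max}/\ol\phi_{min}\bigr)^{1/2}.
\]

Finally, $\sigma_2$ is the second smallest singular value of $\bI-\bP$, and
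\[
\tau:=\min\bigl\{\|\bx^*(\bI-\bP)\| : \|\bx\|=1,\ \bx^*\bone=0\bigr\}.
\]
By the Courant--Fischer theorem $\tau\le\sigma_2$, with equality if $\bP$ is
doubly stochastic. An upper bound with denominator $0$ is read as $+\infty$.

\section{Main Result}\label{main}

Theorem 1 of \cite{K} asserts the following for irreducible, ergodic chains with
$\ol d_{min}\gg n^k$ for some $k>0$. With probability at least
$1-4n\exp(-\ol d_{min}^{1/3}/3)$,\footnote{In \cite{K} the minimum degree in
this probability is printed without a bar. We read it as the expected one, since
the probability cannot depend on the sample.}
\begin{equation}\label{K}
\chi\le\frac{\beta\kappa}{\sigma_2},\tag{K}
\end{equation}
where
\[
\beta:=\left(1+\frac1{\ol d_{min}^{1/3}}\right)
\left[\frac{\bigl(\ol d^{in}_{max}\ol d^{out}_{max}\bigr)^{1/4}}{\ol d^{out}_{min}}
+\frac{\bigl(\ol d^{in}_{max}\ol d^{out}_{max}\bigr)^{1/2}}{\ol d_{min}^{4/3}}\right].
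\]
Our results, in the setting of Section \ref{pre}, are as follows.

\begin{thm}[Concentration of $\phi$]\label{mainresult}
Let $d\ge16$. With probability at least $1-(4n+2)e^{-\sqrt d/3}$, the matrix
$\bP$ is defined and each of its stationary distributions satisfies
\[
\chi\le\frac{4\kappa}{\sqrt d\;\tau}
\qquad\text{and}\qquad
\frac{\chi}{\sqrt{1+\chi^2}}\le\frac{4\kappa}{\sqrt d\;\sigma_2}.
\]
\end{thm}

\begin{cor}[Kenter's theorem, corrected]\label{kenter}
With probability at least $1-4n\exp(-\ol d_{min}^{1/3}/3)$, the matrix $\bP$ is
defined and, for each of its stationary distributions,
\begin{enumerate}
\item[(i)] \eqref{K} holds with $\tau$ in place of $\sigma_2$;
\item[(ii)] \eqref{K} holds as printed, unless both of its sides exceed
$\max\{1,d^{1/6}/5\}$.
\end{enumerate}
\end{cor}

\begin{thm}[A correction is needed]\label{false}
There is a sequence of matrices $\ol\bA$ with $n\to\infty$, with all expected
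in- and out-degrees $\Theta(n^{1/11})$, with $\ol\bP$ irreducible and aperiodic,
and with $\kappa\le2$, such that with probability tending to $1$ the matrix
$\bP$ is irreducible and aperiodic and \eqref{K} fails.
\end{thm}

The factor $\beta$ is always at least $d^{-1/3}$, and it grows with the spread
of the degrees. Theorem \ref{mainresult} has $4d^{-1/2}$ in its place. As in
\cite{K}, the quantities $\sigma_2$ and $\tau$ belong to the sampled graph, so
the bounds certify concentration once the graph has been observed. By part (ii)
of the corollary, any use of \eqref{K} to show that $\chi$ is small is valid.

\section{Perturbation of Random Walks}\label{perturb}

A distribution that barely moves in one step is close to stationary, in the
following two senses.

\begin{prop}\label{project}
Let $\bP$ be a stochastic matrix with a stationary distribution $\phi$, and let
$\bv$ be a probability vector with positive entries. Put
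$r=\|\bv^*(\bI-\bP)\|$ and $\delta=\|\phi-\bv\|_{2,\bv}$. Then
\[
\tau\,\delta\le\frac r{\sqrt{v_{min}}}
\qquad\text{and}\qquad
\sigma_2\,\frac{\delta}{\sqrt{1+\delta^2}}\le\frac r{\sqrt{v_{min}}}.
\]
\end{prop}

\begin{proof}
For every real $c$, the vector $\bz=\bv-c\phi$ satisfies
$\|\bz^*(\bI-\bP)\|=r$. Writing $\bz=(1-c)\bv-c(\phi-\bv)$ and using that
$\phi-\bv$ sums to $0$, we get
\[
\|\bz\|_{2,\bv}^2=(1-c)^2+c^2\delta^2\ge\frac{\delta^2}{1+\delta^2}.
\]
For $c=1$ we have $\bz\perp\bone$, so $r\ge\tau\|\bz\|$, and \eqref{norms} gives
the first claim. Now choose $c$ so that $\bz\perp\phi$. Since $\phi$ is a null
vector of the symmetric matrix $(\bI-\bP)(\bI-\bP)^*$, we have
$r\ge\sigma_2\|\bz\|$, and \eqref{norms} gives the second claim.
\end{proof}

This is where the correction enters. Proposition 1 of \cite{K} claims that
$\|\phi-\bv\|\le r/\sigma_2$. Its proof sums the series $\sum_k\bx^*\bP^k$ for
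$\bx\perp\bone$ and identifies the sum with $\bx^*(\bI-\bP)^+$. But the series
represents the group inverse \cite{M}, whose norm on these vectors is $1/\tau$,
whereas $1/\sigma_2$ is the norm of the Moore--Penrose inverse. The two already
differ for
$\bP=\left(\begin{smallmatrix}1/2&1/2\\1&0\end{smallmatrix}\right)$, where
$\tau=3/2$ and $\sigma_2=\sqrt{5/2}$.

\section{Concentration of Sums of Squares}\label{concen}

We quote one probabilistic fact.

\begin{lem}[Chernoff bound]\label{cher}
Let $X$ be a finite sum of independent $[0,1]$-valued random variables, let
$\E X\le\mu$, and let $0<\varepsilon\le1$. Then each of the events
$X>\E X+\varepsilon\mu$ and $X<\E X-\varepsilon\mu$ has probability at most
$e^{-\varepsilon^2\mu/3}$.
\end{lem}

The usual statement \cite[Theorem 1.1]{DP} has $\E X=\mu$; adding constant
summands gives the form above. We combine it with a standard truncation.

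\begin{lem}[Sums of squares]\label{squares}
Let $d\ge1$. Let $X_1,\dots,X_n$ be independent, each a finite sum of
independent $[0,1]$-valued variables, with $\E X_i\le d$. Let $a_i\in[0,1/d]$
satisfy $\sum_i a_i\E X_i\le d$. Then with probability at least
$1-(2n+1)e^{-\sqrt d/3}$,
\[
\max_i|X_i-\E X_i|\le d^{3/4}
\qquad\text{and}\qquad
\sum_i a_i(X_i-\E X_i)^2\le2d.
\]
\end{lem}

\begin{proof}
By Lemma \ref{cher} with $\mu=d$ and $\varepsilon=d^{-1/4}$, the first
inequality fails with probability at most $2ne^{-\sqrt d/3}$. The variables
\[
T_i=a_id^{-1/2}\min\bigl\{(X_i-\E X_i)^2,\,d^{3/2}\bigr\}
\]
are independent and lie in $[0,1]$. As $\operatorname{Var}X_i\le\E X_i$, their
sum has mean at most $\sqrt d$. By Lemma \ref{cher} again, it exceeds $2\sqrt d$
with probability at most $e^{-\sqrt d/3}$. Outside these two bad events the
truncation has no effect, and the second inequality follows.
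\end{proof}

\section{Proof of Main Result}\label{mainproof}

\begin{proof}[Proof of Theorem \ref{mainresult}]
Let $m=\ol\phi_{max}$. All entries of $\ol\bP$ are at most $1/d$ and
$\ol\phi^*=\ol\phi^*\ol\bP$, so $m\le1/d$. Put
\[
\rho_i=\frac{d_i^{out}}{\ol d_i^{out}},\qquad
F_{ij}=\frac{\ol\phi_i\bA_{ij}}{\ol d_i^{out}}\in\Bigl[0,\frac md\Bigr],\qquad
y_j=\sum_iF_{ij}.
\]
Then $\E\rho_i=1$, $\E y_j=\ol\phi_j$ and $\sum_jF_{ij}=\ol\phi_i\rho_i$.

Apply Lemma \ref{squares} once to the rows of $\bA$, with $X_i=d\rho_i$ and
$a_i=\ol\phi_i$, and once to its columns, with $X_j=dy_j/m$ and $a_j=m$. Since
$d^{-1/4}\le1/2$, with probability at least $1-(4n+2)e^{-\sqrt d/3}$ we have
\begin{align*}
\min_i\rho_i&\ge\frac12, & \sum_i\ol\phi_i(\rho_i-1)^2&\le\frac2d,\\
\max_jy_j&\le\frac{3m}2, & \|\by-\ol\phi\|^2&\le\frac{2m}d.
\end{align*}
In particular $\bP$ is defined, and $\bq^*=\ol\phi^*\bP$ has entries
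$q_j=\sum_iF_{ij}/\rho_i$. By the Cauchy--Schwarz inequality in each column,
\[
\|\bq-\by\|^2
\le\sum_jy_j\sum_iF_{ij}\Bigl(\frac1{\rho_i}-1\Bigr)^2
\le\frac{3m}2\sum_i\ol\phi_i\frac{(\rho_i-1)^2}{\rho_i}
\le\frac{6m}d.
\]
Hence
\[
\|\ol\phi^*(\bI-\bP)\|=\|\ol\phi-\bq\|
\le(\sqrt2+\sqrt6)\sqrt{m/d}\le4\sqrt{m/d}.
\]
Proposition \ref{project} with $\bv=\ol\phi$ finishes the proof.
\end{proof}

It remains to compare constants.

\begin{proof}[Proof of Corollary \ref{kenter}]
Let $x=\ol d_{min}^{1/3}$. There is nothing to prove unless
$e^{x/3}>4n\ge4\max\{1,x^3\}$. This forces $x>25$: it is false for $x\le1$, and
the convex function $x/3-\log(4x^3)$ is negative at $1$ and at $25$. So
$u:=d^{1/6}>5$, Theorem \ref{mainresult} applies, and its failure probability is
at most $6ne^{-5x/3}\le4ne^{-x/3}$.

Both $\ol d^{in}_{max}$ and $\ol d^{out}_{max}$ are at least the average row sum
of $\ol\bA$, hence at least $d$. Therefore
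\[
\beta\ge d^{-1/2}+d^{-1/3}=(1+u)/\sqrt d,
\]
which gives (i). For (ii), suppose that $\chi>B:=\beta\kappa/\sigma_2$. Then
\[
\frac B{\sqrt{1+B^2}}<\frac\chi{\sqrt{1+\chi^2}}\le\frac{4B}{1+u}.
\]
As $u>5$, this yields $1+B^2>(1+u)^2/16\ge1+u^2/25$, so $\chi>B>u/5>1$.
\end{proof}

Avoiding $\|\bA-\ol\bA\|$ also bypasses a second error in \cite{K}. When all arc
probabilities are $1/2$, Lemma 9 of that paper bounds this norm by
$(1+o(1))\sqrt{n/2}$, while its true size is $(1+o(1))\sqrt n$ \cite{YBK}.

\section{Example: A Funnel}\label{funnel}

We now prove Theorem \ref{false}. The graph is a chain of levels of growing
size. The expected walk drifts toward the large levels just enough to be almost
uniform. Because $\E\bP\ne\ol\bP$, the true walk drifts the other way and
collects in the small levels. This makes $\chi$ much larger than $1/\sigma_2$.
The design is suggested by the known fact that a Toeplitz matrix can have a
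single singular value far below the others \cite{BS}. Mixing within a level is
done by de Bruijn shifts.

\paragraph{The graph.}
Let $b\to\infty$ through powers of $2$; all implied constants are absolute. Put
$\lambda=b+\frac14$ and $\gamma=\lambda/b$. Let $N_\ell$ be the largest power of
$2$ not exceeding $b^3\gamma^\ell$, and let $L$ be the first index with
$N_L=b^{10}$. For $0\le\ell\le L$, \emph{level} $\ell$ consists of eleven
\emph{layers} $V_{\ell,0},\dots,V_{\ell,10}$, each a copy of
$\mathbb Z/N_\ell\mathbb Z$. Then
\[
N_{\ell+1}/N_\ell\in\{1,2\},\qquad L=\Theta(b\log b),\qquad n=\Theta(b^{11}).
\]
Call the vertices of $V_{\ell,0}$ \emph{entrances} and those of $V_{\ell,10}$
\emph{exits}. Write $\ell^-=\max\{\ell-1,0\}$ and $\ell^+=\min\{\ell+1,L\}$. The
arcs are the following.
\begin{itemize}
\item For $t<10$, each $x\in V_{\ell,t}$ points, with probability $1$, to the
$b$ vertices $bx,bx+1,\dots,bx+b-1$ of $V_{\ell,t+1}$.
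\item Each exit $x\in V_{\ell,10}$ points, with probability $1$, to the vertices
$bx,\dots,bx+b-1$ of $V_{\ell^-,0}$. It also points to each vertex of
$V_{\ell^+,0}$ with probability $\lambda/N_{\ell^+}$.
\end{itemize}
Loops will be added at the end. The sure arcs leaving a layer cover their target
layer evenly, and all expected in- and out-degrees lie in $[b,4b]$. The
transition block $\bS_\ell$ from $V_{\ell,t}$ to $V_{\ell,t+1}$ is doubly
stochastic, so $\|\bS_\ell\|\le1$. Since $N_\ell$ divides $b^{10}$, all entries
of $\bS_\ell^{10}$ equal $1/N_\ell$.

\paragraph{A likely event.}
For an exit $v$ of level $\ell$, let $X_v$ be its number of random out-arcs. The
walk moves from $v$ to level $\ell^-$ with probability $p(v)=b/(b+X_v)$. With
$M=b+\lambda$ and $Z=X_v-\lambda$,
\[
p(v)=\frac bM-\frac{bZ}{M^2}+\frac{bZ^2}{M^3}-p(v)\frac{Z^3}{M^3}.
\]
The centered binomial variable $Z$ has $\E Z^2=b+O(1)$ and
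$\E|Z|^3\le(\E Z^4)^{3/4}=O(b^{3/2})$. So
\[
\E p(v)=\Bigl(\frac12-\frac1{16b}\Bigr)+\frac1{8b}+O(b^{-3/2})
\ge\frac12+\frac1{32b}
\]
for large $b$. Let $p_\ell$ be the average of $p(v)$ over $V_{\ell,10}$. Lemma
\ref{cher}, with $\mu=N_\ell\ge b^3$ and $\varepsilon=1/(32b)$, shows that
$p_\ell<1/2$ has probability $e^{-\Omega(b)}$. Applying the same lemma to the
degrees and taking a union bound, we find that with probability $1-o(1)$
\[
\text{all } p_\ell\ge\tfrac12,\qquad
\text{all } X_v\ge1,\qquad
\text{all in-degrees lie in }[1,8b].
\]
We work on this event. Every entrance reaches every exit of its level, and
neighboring levels are joined in both directions, so every vertex reaches every
exit. Following in-arcs backward shows that every vertex is reached from an
exit. Thus $\bP$ is irreducible, and hence so is $\ol\bP$.

\paragraph{The stationary distributions.}
The expected walk leaves an exit for level $\ell^-$ or $\ell^+$ with
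probabilities $1/(1+\gamma)$ and $\gamma/(1+\gamma)$. It is therefore stationary
when each layer of level $\ell$ carries mass proportional to $\gamma^\ell$,
spread uniformly. Since $b^{-3}\le\gamma^\ell/N_\ell<2b^{-3}$, we get
$\ol\phi_{max}/\ol\phi_{min}\le2$.

Under $\phi$, all layers of level $\ell$ have the same mass $w_\ell$, and $\phi$
is uniform on $V_{\ell,10}$. Balancing the flow between levels $\ell$ and
$\ell+1$ gives $w_\ell(1-p_\ell)=w_{\ell+1}p_{\ell+1}$, so
$w_{\ell+1}\le w_\ell$. The vertex set $W$ of level $0$ thus has
$\phi(W)\ge1/(L+1)$, whereas $\ol\phi(W)=O(b^{-8})$. By the Cauchy--Schwarz
inequality,
\begin{equation}\label{chilarge}
1+\chi^2=\sum_i\frac{\phi_i^2}{\ol\phi_i}
\ge\frac{\phi(W)^2}{\ol\phi(W)}=\Omega(b^8/L^2).
\end{equation}

\paragraph{The singular value.}
We claim that
\begin{equation}\label{gap}
\sigma_2=\Omega(L^{-5/2}).
\end{equation}
For a function $f$ on the vertices, let $f_{\ell,t}$ be its restriction to
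$V_{\ell,t}$ and let $u_\ell$ be its mean on $V_{\ell,10}$. By the
Courant--Fischer theorem, applied to the hyperplane $u_L=0$, it suffices to show
that $u_L=0$ and $\|f-\bP f\|\le1$ imply $\|f\|=O(L^{5/2})$.

For such an $f$,
\begin{equation}\label{layers}
\|f_{\ell,t}-\bS_\ell f_{\ell,t+1}\|\le1\qquad(t<10),
\end{equation}
and so $\|f_{\ell,0}-u_\ell\bone\|\le10$. The rows of $\bP$ sum to $1$ and its
columns to at most $8$, so $\|\bP\|\le\sqrt8$. Consequently, for
$v\in V_{\ell,10}$,
\begin{equation}\label{exit}
f(v)=p(v)u_{\ell^-}+(1-p(v))u_{\ell^+}+e_\ell(v),
\qquad\|e_\ell\|\le1+20\sqrt8.
\end{equation}
Averaging over $v$ gives, for $1\le\ell\le L$,
\[
p_\ell(u_\ell-u_{\ell-1})=(1-p_\ell)(u_{\ell^+}-u_\ell)+O(N_\ell^{-1/2}).
\]
As $p_\ell\ge1/2$, it follows that
$|u_\ell-u_{\ell-1}|\le|u_{\ell^+}-u_\ell|+O(N_\ell^{-1/2})$. Now
$u_{L^+}=u_L=0$ and $N_\ell$ is nondecreasing. Summing downward from $L$ gives
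$|u_\ell-u_{\ell-1}|=O(LN_\ell^{-1/2})$, and summing again gives
$|u_\ell|=O(L^2N_\ell^{-1/2})$. By \eqref{exit}, $f$ has norm $O(L^2)$ on each
exit layer, and by \eqref{layers} the same holds on all $11(L+1)$ layers. This
proves \eqref{gap}.

\paragraph{Aperiodicity and comparison.}
Finally, add a sure loop at every vertex, which makes both chains aperiodic.
This multiplies each row of $\bI-\bP$ and of $\bI-\ol\bP$ by a number in
$[1/2,1]$. Hence $\sigma_2$, the entries of $\phi$ and $\ol\phi$, and the ratio
$\ol\phi_{max}/\ol\phi_{min}$ each change by a factor of at most $2$. So
$\kappa\le2$, and \eqref{chilarge} and \eqref{gap} persist. All expected degrees
are $\Theta(b)=\Theta(n^{1/11})$, so $\beta=O(b^{-1/3})$. Therefore
\[
\chi=\Omega\bigl(b^3/\log b\bigr),
\qquad\text{while}\qquad
\frac{\beta\kappa}{\sigma_2}=O\bigl(b^{13/6}\log^{5/2}b\bigr).
\]
Thus \eqref{K} fails for large $b$, and Theorem \ref{false} is proved. \qed

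\section{Conclusion}

One scalar lemma, applied to the rows and to the columns, shows that a step of
the random walk typically moves $\ol\phi$ by at most $4(\ol\phi_{max}/d)^{1/2}$.
In the chi-squared inner product, $\chi$ is the tangent of the angle between
$\phi$ and $\ol\phi$, and $\chi/\sqrt{1+\chi^2}$ is its sine. The quantity
$\tau$ converts the one-step bound into a bound on the tangent, while $\sigma_2$
converts it into a bound on the sine. This is why \eqref{K} holds unless the two
distributions are nearly orthogonal, as they are in the funnel.

\end{document}
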